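# Eigenvalue gaps of large grid paths: rigidity and flexibility at Hölder exponent 1/2

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the simplest grid graph with a uniform local structure: the path with $n$ nodes, whose edges are weighted by samples of a fixed positive continuous function $p$. Its symbol is $2p(x)\cos\theta$. We determine how regular $p$ must be for the symbol to govern the gaps between consecutive eigenvalues.

On compact subsets of $(-2\min p,2\min p)$, all but $O(n^2\omega_p(1/n)^2)$ gaps are given, within any fixed relative error, by the derivative of the monotone rearrangement of the symbol. Here $\omega_p$ is the modulus of continuity of $p$. For Hölder exponents $1/2\le\alpha<1$ this allows $O(n^{2-2\alpha})$ exceptions, and we show that this order cannot be lowered. Below $1/2$, anything can happen. For a generic $p$ in any little Hölder class whose modulus is not $O(\sqrt t)$, every stationary law with mean at most one is a subsequential limit law of the normalized gaps in the lower half of the (symmetric) spectrum.

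## 1 Introduction

The symbol of a sequence of grid graphs can be asked to answer two questions:

**a)** how many eigenvalues fall in a fixed interval;

**b)** how far apart two consecutive eigenvalues are.

Adriani, Bianchi and Serra-Capizzano [1] answer a) for a large class of graphs, immersed in a regular domain and weighted by an almost everywhere continuous function $p$. For b), let $\tilde g$ be the monotone rearrangement of the symbol and $n$ the number of nodes. Corollary A.4 of [1] asserts that, for almost every $x_0$,
$$n(\lambda_{k+1}-\lambda_k)\longrightarrow\tilde g'(x_0)\qquad\text{as }k/n\to x_0, \tag{1}$$
provided that $\tilde g$ is piecewise Lipschitz and the two eigenvalues are distinct and lie in its range. A similar assertion is made in [3, Corollary 3.4], and the gap results of [1, Section 5] are deduced from (1).

A distribution theorem alone cannot give (1). For instance, the Toeplitz graph $T_n\langle2\rangle$ is a union of two paths, whose spectra interlace unevenly when $n$ is odd. We therefore take the most favourable case, a single path with a positive continuous weight $p$, and ask how much of (1) is true. Call $(-2\min p,2\min p)$ the *core* of the spectrum. The answer has three parts.

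- **Rigidity (Theorem 4.2).** On compact subsets of the core, (1) holds within any fixed relative error for all but $O(n^2\omega_p(1/n)^2)$ indices. If $p$ is Lipschitz, there are eventually no exceptions.
- **Flexibility (Theorem 4.3).** Consider a little Hölder class whose modulus is not $O(\sqrt t)$. For a Baire-generic $p$ in it, every stationary law with mean at most one is, along a subsequence, the limit law of the normalized gaps throughout the lower half of the spectrum. No other limit is compatible with a). In particular, one and the same $p$ produces equal spacing, Poisson spacing and the spacing distributions of random matrix theory.
- **Optimality of the count (Theorem 4.4).** In the little Hölder class of any modulus $\omega$ with $\omega(t)/t\to\infty$, the same freedom holds near every energy of the core for blocks of $M_n$ consecutive gaps. Here $M_n\to\infty$ is any prescribed sequence that is both $o(n)$ and $o(n^2\omega(1/n)^2)$.

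Consequently, (1) holds for most gaps in the core, for all weights in a little Hölder class, if and only if the modulus of the class is $O(\sqrt t)$. The examples can be chosen with $\tilde g$ Lipschitz, so that they satisfy the hypotheses of [1, Corollary A.4].

Matrices with sampled diagonals go back to Kac, Murdock and Szegő [8]; see the survey [4]. Equal spacing, or *clock behaviour*, has mainly been studied for truncations of one infinite Jacobi matrix. See Last and Simon [13] for coefficients of bounded variation, and [2, 7] for further developments. The Lipschitz case of Theorem 4.2 is a routine analogue of [13], included for comparison. For random coefficients, the critical size $n^{-1/2}$ is familiar from [5, 10, 11], where it produces particular families of limit laws. We know of no earlier result that realizes all gap laws with one sampled coefficient, or that gives the sharp number of exceptional gaps.

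Our tools come from one-dimensional scattering. The rigidity proof adapts to finite matrices the complex-energy method for square-summable variation of Denisov [6]; see also [9, 12]. For flexibility we add to $p$ small oscillations of slowly changing frequency, each of which reflects different energies at different places. Cavities bounded by such chirped mirrors are known in optics [18], and the local reflection problem is the Landau–Zener model [20] in the form used by Rosenbluth [15]. The new step is to tune many cavities so that together they prescribe almost the whole spectrum, at the critical cost. We then pass to a single weight by Baire category, in the spirit of [16].

Section 2 fixes the notation and Section 3 contains the construction. The main results are proved in Section 4 and applied to (1) in Section 5. Section 6 lists open problems. Three auxiliary lemmas are in the Appendix.

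## 2 Background and definitions

### 2.1 Grid paths, symbol, and normalized gaps

**Definition 2.1 (Grid path).** Let $p:[0,1]\to(0,\infty)$ be continuous. Put $h=1/(n+1)$ and $a_j=p((j+\frac12)h)$ for $0\le j\le n$. We denote by $W_n(p)$ the $n\times n$ matrix with entry $a_j$ in positions $(j,j+1)$ and $(j+1,j)$, for $1\le j<n$, and zero elsewhere.

This is the adjacency matrix of the one-level Toeplitz grid graph of [1, Definition 4.1] with the single offset $1$. Its eigenvalues $\lambda_1<\dots<\lambda_n$ are simple and lie in $[-2\max p,2\max p]$. Conjugation by $\operatorname{diag}((-1)^j)$ turns $W_n(p)$ into $-W_n(p)$. Hence the spectrum is symmetric, and $E$ is an eigenvalue exactly when
$$a_{j-1}u_{j-1}+a_ju_{j+1}=-Eu_j,\qquad 1\le j\le n, \tag{2}$$
has a nonzero solution with $u_0=u_{n+1}=0$.

The distribution function of the symbol $2p(x)\cos\theta$, and its density, are
$$\phi_p(E)=\frac1\pi\int_0^1\arccos\Big(\frac{-E}{2p(x)}\Big)dx,\qquad \phi_p'(E)=\frac1\pi\int_{\{2p>|E|\}}\frac{dx}{\sqrt{4p(x)^2-E^2}}. \tag{3}$$
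Here $\arccos$ is extended by constants outside $[-1,1]$. The function $\phi_p$ is absolutely continuous, and $\tilde g$ is its inverse on $[-2\max p,2\max p]$. The distribution theorem ([8], [1, Theorem 4.1]) gives
$$\max_k|\phi_p(\lambda_k)-k/n|\to0. \tag{4}$$

**Definition 2.2 (Core and normalized gaps).** The *core* is $J_p=(-2\min p,2\min p)$. The *normalized gaps* are
$$s_k=h^{-1}\big(\phi_p(\lambda_{k+1})-\phi_p(\lambda_k)\big),\qquad1\le k<n.$$
For a compact interval $I\subset J_p$ and $\eta>0$, let $N_n(p;I,\eta)$ be the number of $k$ with $\lambda_k\in I$ and $|s_k-1|>\eta$.

On the core, $\phi_p$ is smooth with positive derivative. Thus, for $x_0\in\phi_p(J_p)$, formula (1) says that $s_k\to1$. By symmetry, $s_{n-k}=s_k$.

### 2.2 Classes of weights

**Definition 2.3 (Little Hölder classes).** A *modulus* is a continuous, nondecreasing, concave function $\omega$ on $[0,\infty)$ such that $\omega(0)=0$ and $\omega(t)/t\to\infty$ as $t\to0$. Write $\omega_p(t)=\sup_{|x-y|\le t}|p(x)-p(y)|$. The functions with $\omega_p(t)=o(\omega(t))$ form a Banach space with norm
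$$\|p\|_\omega=\|p\|_\infty+\sup_{t>0}\omega_p(t)/\omega(t).$$
In this space we consider the open set and the closed set
$$\mathcal P_\omega=\{p:\min p>0\},\qquad\mathcal Q_\omega=\{p:2-x^2\le p(x)\le2\text{ on }[0,1]\}.$$
Both are Baire spaces. A property is *generic* if it holds on a residual subset.

The class $\mathcal Q_\omega$ is introduced because $\tilde g$ is Lipschitz for all its elements. Indeed, for $|E|<4$ the set $\{2p>|E|\}$ has measure at least $\frac12\sqrt{4-|E|}$, while $4p^2-E^2\le8(4-|E|)$. By (3), $\phi_p'\ge1/(6\pi)$ on $(-4,4)$.

### 2.3 Laws of the gaps

We give $[0,\infty)^{\mathbb N}$ the product topology, and fix a metric $\operatorname{dist}$ for weak convergence of probability measures on it.

**Definition 2.4 (Empirical law).** A *block* is a nonempty set $\mathcal K$ of consecutive indices. Setting $s_k=0$ for $k\ge n$, we define
$$\mathcal E_n(p;\mathcal K)=\frac1{|\mathcal K|}\sum_{k\in\mathcal K}\delta_{(s_k,s_{k+1},\dots)}.$$
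We denote by $\mathcal S$ the set of shift-invariant probability measures on $[0,\infty)^{\mathbb N}$ whose first coordinate has mean at most $1$.

By (4), the average of $s_k$ over a block $\{xn<k\le yn\}$ tends to $1$. By Fatou's lemma, every weak limit of the empirical laws of these blocks belongs to $\mathcal S$.

**Definition 2.5 (Pattern).** A *pattern* is a periodic sequence $b=(b_l)_{l\in\mathbb Z}$ of positive rationals with mean $1$. Let $\mu_b\in\mathcal S$ be the uniform measure on the shifts of $(b_1,b_2,\dots)$.

A block $\mathcal K$ *follows $b$ with error $\varepsilon$* if $|\mathcal K|\ge1/\varepsilon$ and, after at most $\varepsilon|\mathcal K|$ indices are deleted, each remaining run of consecutive indices has a shift $l$ such that $|s_k-b_{k+l}|\le\varepsilon$ throughout the run.

## 3 Staircases, mirrors, and cavities

We first approximate a weight by one that is constant on most of $[0,1]$. We then perturb it where it is constant.

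### 3.1 Staircases

**Definition 3.1 (Staircase).** A *$\delta$-staircase* is a positive, continuous, piecewise affine function $p_0$, together with disjoint compact intervals $X_1,\dots,X_P\subset(0,1)$ of positive length, such that $p_0=c_\nu$ is constant on $X_\nu$ and $\sum_\nu|X_\nu|\ge1-\delta$. The $X_\nu$ are its *plateaus*.

**Lemma 3.1.** *For every $\delta\in(0,1)$, the $\delta$-staircases are dense in $\mathcal P_\omega$. Those that belong to $\mathcal Q_\omega$ and satisfy $2-x^2<p_0(x)<2$ on their plateaus are dense in $\mathcal Q_\omega$.*

**Proof.** Uniform convergence to $p$ implies convergence in norm when all the moduli of continuity are bounded by $C(\omega_p(t)+t)$, because this bound is $o(\omega(t))$.

Divide $[0,1]$ into $m$ equal cells. On the concentric part of each cell of relative length $1-\delta/2$, take the value of $p$ at the centre. Interpolate linearly between these plateaus, and extend by constants to $0$ and $1$. The result is within $\omega_p(1/m)$ of $p$. Its modulus of continuity is at most $3\omega_p(t)$ for $t\ge1/m$. For $t\le1/m$ it is at most $2\delta^{-1}mt\,\omega_p(1/m)\le4\delta^{-1}\omega_p(t)$. This proves the first claim.

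For $p\in\mathcal Q_\omega$, first replace $p$ by $\min\{p+\varepsilon,\,2-\varepsilon(x-\varepsilon)_+\}$, with $\varepsilon<\delta/4$ small. This function equals $2$ on $[0,\varepsilon]$, is less than $2$ on $(\varepsilon,1]$, and exceeds $2-x^2$ for $x>0$. Apply the preceding construction with $m$ large, and remove from the list of plateaus those that meet $[0,\varepsilon]$. •

For a staircase, write $\phi_0=\phi_{p_0}$ and $\rho=\phi_0'$. An energy $E\in(-2\max p_0,0)$ is *regular* if $|E|/2$ is not the value of $p_0$ at an endpoint of an affine piece. This excludes finitely many energies.

Near a regular energy, $\rho$ is positive by (3), and it is smooth. Indeed, a sloping piece with end values $y_1,y_2$ contributes to $\phi_0$ a constant multiple of $|E|\int_{y_1/|E|}^{y_2/|E|}\arccos(1/(2y))\,dy$.

For $-2c_\nu<E<0$ put
$$\theta_\nu(E)=\arccos\frac{-E}{2c_\nu}\in(0,\pi/2),\qquad\rho_\nu(E)=\frac{|X_\nu|}{\pi}\theta_\nu'(E),$$
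and put $\rho_\nu(E)=0$ for $E\le-2c_\nu$. The plateaus contribute the density $\rho_*=\sum_\nu\rho_\nu$, which satisfies
$$\rho_*\le\rho,\qquad\int_{-\infty}^0\rho_*\,dE=\frac12\sum_\nu|X_\nu|. \tag{5}$$

### 3.2 Perturbations of a plateau

For real $\epsilon$, let $R_\epsilon z=(\cosh\epsilon)z+(\sinh\epsilon)\bar z$. This map multiplies $\operatorname{Re}z$ by $e^\epsilon$ and $\operatorname{Im}z$ by $e^{-\epsilon}$. The next lemma is a form of the Geronimus relations [17, Section 13.1].

**Lemma 3.2.** *Let $c>0$ and $\theta\in(0,\pi)$, let $\epsilon_j$ be real numbers, and put*
$$a_j=c\sqrt{(1-\tanh\epsilon_j)(1+\tanh\epsilon_{j+1})}. \tag{6}$$
*If*
$$w_j=(\cosh\epsilon_j)\,w_{j-1}+(\sinh\epsilon_j)\,e^{-2ij\theta}\,\bar w_{j-1}, \tag{7}$$
*then $u_j=\sqrt{1+e^{2\epsilon_j}}\,\operatorname{Im}(e^{ij\theta}w_j)$ satisfies the recurrence (2) with $E=-2c\cos\theta$. If all $|\epsilon_j|\le1$, then $u_j^2+u_{j+1}^2\asymp|w_j|^2$, uniformly for $\theta$ in compact subsets of $(0,\pi)$.*

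**Proof.** Put $z_j=e^{ij\theta}w_j$ and $y_j=\operatorname{Im}z_j$. Then $z_j=R_{\epsilon_j}(e^{i\theta}z_{j-1})$, so
$$e^{\epsilon_{j+1}}y_{j+1}=y_j\cos\theta+\operatorname{Re}z_j\sin\theta,\qquad e^{\epsilon_j}y_{j-1}=e^{2\epsilon_j}y_j\cos\theta-\operatorname{Re}z_j\sin\theta.$$
Adding these identities gives (2), since $a_j=2ce^{\epsilon_{j+1}}[(1+e^{2\epsilon_j})(1+e^{2\epsilon_{j+1}})]^{-1/2}$. The first identity also gives the last claim. •

### 3.3 Prescribing eigenvalues

Fix a staircase $p_0$ with $P$ plateaus, a compact set $\mathcal C$ of regular energies, and $\delta\in(0,1)$. A *window* of centre $E_0$ and radius $\sigma$ is an interval $[E_0-\sigma,E_0+\sigma]\subset\mathcal C$. Its *inner part* is $\{|E-E_0|\le(1-\delta)\sigma\}$.

**Proposition 3.3.** *For every integer $K\ge1$ there is $\sigma_0\in(0,1]$ with the following property. Let $\beta_1,\dots,\beta_K\in\mathbb R$ and $\eta>0$, and consider either*

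*(A) a fixed finite family of disjoint windows with a common radius $\sigma\le\sigma_0$, or*

*(B) one window with a fixed centre and radius $\sigma=\sigma_n\le\sigma_0$, where $n\sigma_n\to\infty$.*

*Then for all large $n$ there is a positive, continuous, piecewise affine $p_n$, equal to $p_0$ outside the plateaus, such that*
$$\|p_n-p_0\|_\infty+h\|p_n'-p_0'\|_\infty\le C\sqrt{\sigma h}, \tag{8}$$
*with $C$ independent of $n$, and the following holds. For each window there is an integer $K'\ge0$ with*
$$K\rho_*(E_0)/\rho(E_0)-2P\le K'\le K \tag{9}$$
*such that every $E$ in its inner part with $\phi_0(E)/h\in\{\beta_1,\dots,\beta_{K'}\}+K\mathbb Z$ lies within $\eta h$ of an eigenvalue of $W_n(p_n)$.*

**Proof.** Each progression $\beta_l+K\mathbb Z$ will be produced by one cavity. Put $\hbar=h/\sigma$, so that $\hbar\to0$ in both cases.

*Step 1: geometry.* Consider a window and a plateau with $|E_0|<2c_\nu$. On the window define
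$$\ell_\nu(E)=\frac{\pi\rho(E)}{K\theta_\nu'(E)}=\frac{|X_\nu|\,\rho(E)}{K\rho_\nu(E)}\ge\frac{|X_\nu|}K.$$
Place in $X_\nu$ exactly $\max\{0,\lfloor K\rho_\nu(E_0)/\rho(E_0)\rfloor-1\}$ intervals of length $\ell_\nu(E_0)$, called *cavities*. Let $\ell_0=\min_\nu|X_\nu|/(10K^2)$. There is room for one more cavity, so we can keep them at distance at least $10\ell_0$ from one another and from the ends of $X_\nu$. The total number $K'$ of cavities of this window satisfies (9). Label them $1,\dots,K'$. Cavities of different windows may overlap.

Write $E=E_0+\sigma\tau$ with $|\tau|\le1$. The cavity $[y,y+\ell_\nu(E_0)]$ has two *mirrors* $m=L,R$, with positions
$$x_L(\tau)=y+\ell_0\tau,\qquad x_R(\tau)=y+\ell_0\tau+\ell_\nu(E).$$
Choose $\sigma_0$ so that both derivatives in $\tau$ always lie in $[\ell_0/2,2\ell_0]$. The intervals $Y_m=x_m([-1,1])$ belonging to one window are then disjoint. Define $\zeta_m$ on $Y_m$ by
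$$\zeta_m(x_m(\tau))=\theta_\nu(E_0+\sigma\tau).$$
Uniformly in $n$, these functions take values in a compact subset of $(0,\pi/2)$, satisfy $\zeta_m'\asymp\sigma$, and have each higher derivative $O(\sigma)$.

Let $\psi_m$ be a primitive of $\zeta_m$, and put $S_m(E)=\psi_m(x_m)-\theta_\nu(E)x_m$. Then $S_m'=-\theta_\nu'x_m$, so $(S_L-S_R)'=\theta_\nu'\ell_\nu=\pi\rho/K$. For the cavity with label $l$, choose the constant in $\psi_R$ so that
$$S_L(E)-S_R(E)=\frac\pi K\big(\phi_0(E)-h\beta_l\big). \tag{10}$$

From now on, when a cavity is under consideration, $Z$ denotes its closed $4\ell_0$-neighbourhood, $E$ lies in the inner part of its window, and
$$\theta=\theta_\nu(E),\qquad d(x)=\min\{|x-x_L|,|x-x_R|\}.$$
The interval $Z$ meets no mirror of the same window other than $L$ and $R$.

*Step 2: the weights.* Fix $\kappa>0$, to be chosen in Step 5. Take a real smooth function $\chi$ with compact support in $(-1,1)$ and equal to $1$ on $[-1+\delta,1-\delta]$. Put $\chi_m(x_m(\tau))=\chi(\tau)$. Expressions containing the factor $\chi_m$ are extended by zero outside $Y_m$.

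For a given cavity and $x\in Z$, define
$$\gamma(x,E)=\kappa\sum_m\chi_m(x)^2\zeta_m'(x)\big[\cot(\zeta_m(x)-\theta)-\cot(\zeta_m(x)+\theta)\big],$$
where the sum is over all mirrors in the plateau. For $m=L,R$, the function $(x-x_m)\chi_m^2\zeta_m'\cot(\zeta_m-\theta)$ equals $1$ at $x=x_m$. By Step 1, it is smooth in $(x,\tau)$ with bounds independent of $n$. The other terms of $\gamma$ are uniformly smooth, because different windows are disjoint. Therefore
$$\gamma=\frac\kappa{x-x_L}+\frac\kappa{x-x_R}+\gamma_0,$$
with $\gamma_0$ uniformly smooth in $(x,\tau)$. It follows that
$$G(E)=\frac\kappa2\log\frac{\zeta_L'(x_L)}{\zeta_R'(x_R)}+\int_{x_L}^{x_R}\gamma_0\,dx$$
is uniformly Lipschitz in $\tau$.

Let $\mathcal T_B$ be the real-linear propagator from $t=-B$ to $t=B$ of
$$U'=\sqrt\kappa\,e^{it^2/2}\,\bar U.$$
By Lemma A.2, $\|\mathcal T_B\|$ is bounded in $B$, and for large $B$ there are complex numbers $\xi_\pm$ of modulus one with
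$$|\mathcal T_B^{-1}\xi_+|\le e^{-\pi\kappa},\qquad|\mathcal T_B\xi_-|\le e^{-\pi\kappa}. \tag{11}$$
For each cavity put $H_L=0$ and $H_R(x_R(\tau))=2G(E)+2\arg(\xi_+/\xi_-)$ for $|\tau|\le1-\delta$. Extend $H_R$ continuously by constants. Its Lipschitz constant is bounded independently of $n$ and $B$.

Now set
$$A_m=\sqrt{2\kappa h\zeta_m'}\;\chi_m\,e^{iH_m},\qquad\epsilon_j=2\operatorname{Re}\sum_mA_m(jh)\,e^{2i\psi_m(jh)/h}.$$
On $X_\nu$, define $a_j$ by (6) with $c=c_\nu$, and let $p_n$ interpolate these values linearly at the points $(j+\frac12)h$. Then $p_n=c_\nu$ near the ends of $X_\nu$, and we put $p_n=p_0$ outside the plateaus. Since $|A_m|+|A_m'|=O(\sqrt{\sigma h})$, the bound (8) holds.

In the remaining steps, implicit constants may depend on $\kappa$ and the fixed data, but not on $B$, $n$ or $E$. The notation $o(1)$ refers to $n\to\infty$ with $B$ fixed, and is uniform in $E$.

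*Step 3: away from the mirror positions.* Fix a cavity and consider (7) on $Z$. Add to the list of mirrors their conjugates, with data $(\bar A_m,-\psi_m,-\zeta_m)$. Then
$$q_j:=\epsilon_je^{-2ij\theta}=\sum_mq_j^m,\qquad q_j^m=A_m(jh)\,e^{2i(\psi_m(jh)-\theta jh)/h}.$$
At points of $Z$ where the functions involved are defined,
$$|\sin(\zeta_m-\theta)|\ge c\sigma d,\qquad|\sin(\zeta_m-\zeta_{m'})|\ge c\quad(m\ne m'). \tag{12}$$
For $m=L,R$, the first bound follows from $\zeta_m'\asymp\sigma$. In all other cases the two angles have opposite signs or come from different windows. The latter happens only in case (A), where the windows are fixed.

We use the following summation rule. If $\Psi''=O(1)$ and $\hat F=F/(1-e^{-2i\Psi'})$, Taylor's formula gives
$$\Big[\hat Fe^{2i\Psi/h}\Big]_{(j-1)h}^{jh}=F(jh)e^{2i\Psi(jh)/h}+O\Big(h\sup_{[(j-1)h,jh]}(|\hat F|+|\hat F'|)\Big). \tag{13}$$

For $m=L,R$, remove from $Z$ the *zone* $|x-x_m|<B\sqrt{h/(2\zeta_m'(x_m))}$, with its ends rounded to grid points. Three *stretches* remain, and on them $d\ge cB\sqrt\hbar\gg h$. On a stretch put
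$$Q_j=\sum_m\frac{q_j^m}{1-e^{-2i(\zeta_m(jh)-\theta)}},\qquad e_j=\frac{h\sqrt\hbar}{d(jh)^2}.$$
By (12) and (13),
$$Q_j=O(\sqrt\hbar/d)=O(1/B),\qquad Q_j-Q_{j-1}=q_j+O(e_j),\qquad\sum_je_j=O(1/B).$$

Let $v_j=w_j-Q_j\bar w_j$. Expand (7) to second order in $\epsilon_j$. Since $|q_j|^3+|Q_j||q_j|^2=O(e_j)$, we obtain
$$v_j-v_{j-1}=\Gamma_jw_{j-1}+O(e_j|w_{j-1}|),$$
where
$$\Gamma_j=\bar q_j\big(\tfrac12q_j-Q_j\big)=\frac i2\sum_{m,m'}q_j^m\,\overline{q_j^{m'}}\,\cot(\zeta_m(jh)-\theta)=O(h/d).$$
For large $B$ we have $w_{j-1}=v_{j-1}(1+O(\sqrt\hbar/d))$. Hence
$$v_j=v_{j-1}\exp\big(\Gamma_j+O(e_j)\big).$$

The terms of $\Gamma_j$ with $m\ne m'$ have amplitudes $O(h/d)$, whose derivatives are $O(h/d^2)$. By (13) and the second bound in (12), their partial sums are $O(h/\sqrt\hbar)=o(1)$. The terms with $m=m'$ add up to $ih\gamma(jh,E)$. Replacing their sum by an integral also costs $O(h/\sqrt\hbar)$. Thus, for $jh$ and $kh$ in the same stretch,
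$$w_k=w_j\exp\Big(i\int_{jh}^{kh}\gamma\,dx\Big)\big(1+O(1/B)+o(1)\big). \tag{14}$$
Integrating the two poles of $\gamma$ shows that its integral over the whole middle stretch is $G(E)+o(1)$.

*Step 4: across a zone.* Let $m\in\{L,R\}$, and put
$$\Delta=\sqrt{2h\zeta_m'(x_m)},\qquad t_j=(jh-x_m)\Delta/h,\qquad\Xi_m=S_m(E)/h+\tfrac12H_m(x_m).$$
In the zone, $t_j$ runs from $-B+o(1)$ to $B+o(1)$ in steps of $\Delta=o(1)$. Expand $\psi_m$ about $x_m$. The cubic remainder in the phase is $O(B^3\sigma\hbar^{3/2}/h)=o(1)$, so
$$q_j^m=\sqrt\kappa\,\Delta\,\big(e^{2i\Xi_m}e^{it_j^2/2}+o(1)\big).$$
By (12) and (13), every other term of $q_j$ has partial sums $O(\sqrt{\sigma h})$ in the zone. There we also have $\sum|q_j|=O(B)$ and $\sum|q_j|^2=o(1)$.

Lemma A.1 therefore compares (7) with the one-step propagators of $w'=\sqrt\kappa\,e^{2i\Xi_m}e^{it^2/2}\bar w$. It shows that the map across the zone is
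$$w\longmapsto e^{i\Xi_m}\,\mathcal T_B\big(e^{-i\Xi_m}w\big)+o(1)|w|. \tag{15}$$

*Step 5: an approximate eigenvector.* Suppose that the cavity has label $l$ and that $\phi_0(E)/h\in\beta_l+K\mathbb Z$. By (10) and the definition of $H_R$,
$$e^{i\Xi_L+iG(E)}\xi_+=\pm e^{i\Xi_R}\xi_-.$$
Take the solution of (7) that equals $e^{i\Xi_L}\xi_+$ at the left end of the middle stretch. By (14), it equals $\pm e^{i\Xi_R}\xi_-+O(1/B)+o(1)$ at the right end. Choose $B$ large and then $n$ large. By (11), (14) and (15),
$$|w_j|\ge\tfrac12\ \text{ on the middle stretch},\qquad|w_j|\le2e^{-\pi\kappa}\ \text{ on the two outer stretches}.$$

Let $u$ be given by Lemma 3.2. Choose a cutoff $f$ supported in the interior of $Z$, equal to $1$ on the $3\ell_0$-neighbourhood of the cavity, with $|f'|\le2/\ell_0$. Put $\hat u_j=f(jh)u_j$. Since $u$ solves (2) and $f$ varies only on the outer stretches,
$$\|(W_n(p_n)+E)\hat u\|_2\le C_1e^{-\pi\kappa}h^{1/2},\qquad\|\hat u\|_2\ge C_1^{-1}h^{-1/2}.$$
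For $n$ so large that all $|\epsilon_j|\le1$, the constant $C_1$ depends only on $p_0$, $\mathcal C$ and $\ell_0$. In particular, it does not depend on $\kappa$.

By symmetry of the spectrum, $E$ lies within $C_1^2e^{-\pi\kappa}h$ of an eigenvalue. It suffices to have chosen $\kappa$ with $C_1^2e^{-\pi\kappa}\le\eta$. •

## 4 Main spectral results

We first bound the number of exceptional gaps. We then use Section 3 to show that the bound is sharp, and to describe what happens below the threshold.

### 4.1 Rigidity

Let $a_0,\dots,a_n\in[a_-,a_+]\subset(0,\infty)$ and $|E|<2a_-$. In this subsection put
$$\theta_j=\arccos\frac{-E}{2a_j},\qquad\Theta_j=\theta_0+\dots+\theta_{j-1},\qquad\Theta=\Theta_{n+1},\qquad\epsilon_j=\frac14\log\frac{4a_{j-1}^2-E^2}{4a_j^2-E^2}.$$
For a real solution of (2), define $z_j\in\mathbb C$ by
$$\operatorname{Im}z_j=\sqrt{a_j\sin\theta_j}\;u_j,\qquad\operatorname{Im}(e^{i\theta_j}z_j)=\sqrt{a_j\sin\theta_j}\;u_{j+1}.$$
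Substitution in (2) gives $z_j=R_{\epsilon_j}(e^{i\theta_{j-1}}z_{j-1})$. We take $z_0=1$, which corresponds to $u_0=0$.

Let $\vartheta(E)$ be the argument of $e^{i\theta_n}z_n$ obtained by starting from $0$, adding $\theta_j$ at each rotation, and letting each $R_{\epsilon_j}$ change the argument by less than $\pi/2$. The maps $R_\epsilon$ preserve quadrants, and $0<\theta_j<\pi$. Hence the crossings of $\pi\mathbb Z$ count the sign changes of $u$, and Sturm's oscillation theorem gives
$$\#\{k:\lambda_k\le E\}=\lfloor\vartheta(E)/\pi\rfloor. \tag{16}$$

**Lemma 4.1.** *Let $I\subset(-2a_-,2a_-)$ be a compact interval. There are $c_0,C>0$, depending only on $I$ and $a_\pm$, such that the following holds. If $\max_j|a_j-a_{j-1}|\le c_0$ and $V=\sum_{j=1}^n|a_j-a_{j-1}|^2$, then for every $\eta>0$*
$$\big|\{E\in I:|\vartheta(E)-\Theta(E)|>\eta\}\big|\le CV(\eta^{-1}+\eta^{-2}).$$

**Proof.** Put $t_j=\tanh\epsilon_j$ and $r_0=0$, and define
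$$r_j^-=e^{2i\theta_{j-1}}r_{j-1},\qquad r_j=\frac{r_j^-+t_j}{1+t_jr_j^-},\qquad L=\sum_{j=1}^n\big[\log\cosh\epsilon_j+\log(1+t_jr_j^-)\big].$$
For real $E$, the matrix taking $(z_0,\bar z_0)$ to $(z_n,\bar z_n)$ belongs to $SU(1,1)$. Its second column is $e^{L-i\Theta_n}(r_n,1)^T$. Consequently,
$$e^{-2\operatorname{Re}L}=1-|r_n|^2,\qquad z_n=e^{\bar L+i\Theta_n}(1+r)\quad\text{with }|r|=|r_n|<1.$$
In particular, $\operatorname{Re}L\ge0$. Moreover $\vartheta=\Theta-\operatorname{Im}L+\operatorname{Arg}(1+r)$. Indeed, the two sides agree modulo $2\pi$, vary continuously when all the $\epsilon_j$ are scaled down to zero, and agree at zero. It follows that
$$|\vartheta-\Theta|\le|L|+3|L|^{1/2}. \tag{17}$$

We estimate $L$ by moving to $E=x+iy$ in a thin rectangle $0\le y\le y_0$ over a slightly larger interval. There $\theta_j$ and $t_j$ are analytic, and
$$|e^{2i\theta_j}|\le1-cy,\qquad|t_j|\le C|a_j-a_{j-1}|,\qquad|\operatorname{Im}t_j|\le Cy|a_j-a_{j-1}|.$$
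For small $c_0$, the identity
$$|1+tr|^2-|r+t|^2=(1-|t|^2)(1-|r|^2)-4\operatorname{Im}t\operatorname{Im}r$$
shows by induction that $|r_j|\le1$. Thus $L$ is analytic on the closed rectangle, and
$$|r_j|\le(1-cy)|r_{j-1}|+4|t_j|.$$
This gives $\|(r_j)\|_2\le C\sqrt V/y$. By the Cauchy–Schwarz inequality,
$$|L(x+iy)|\le CV/y. \tag{18}$$

Take a smooth $\chi\ge0$, equal to $1$ near $I$ and supported in the interior of the base of the rectangle. Take a smooth $\chi_1$, equal to $1$ near $0$ and to $0$ for $y\ge y_0/2$. Set
$$F(x+iy)=(\chi(x)+iy\chi'(x))\,\chi_1(y)\,L(x+iy).$$
By (18), $|\bar\partial F|\le CV$. Stokes' formula gives $|\int\chi L\,dx|\le CV$. Since $\operatorname{Re}L\ge0$ on the real axis,
$$\|\chi\operatorname{Re}L\|_{L^1(\mathbb R)}\le CV.$$

For $\operatorname{Im}z>0$, the Cauchy–Pompeiu formula at $z$ and at $\bar z$ gives
$$F(z)=\frac1{2\pi i}\int\frac{\chi L}{x-z}\,dx+O(V),\qquad0=\frac1{2\pi i}\int\frac{\chi L}{x-\bar z}\,dx+O(V).$$
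Combining the first identity with the conjugate of the second yields
$$F(z)=\frac1{\pi i}\int\frac{\chi\operatorname{Re}L}{x-z}\,dx+O(V).$$
Let $z$ tend to the real axis. Kolmogorov's weak $(1,1)$ inequality for the Hilbert transform gives $|\{E\in I:|L|>s\}|\le CV/s$ for all $s>0$. Together with (17), this proves the lemma. •

**Theorem 4.2.** *Let $p$ be positive and continuous, let $I\subset J_p$ be a compact interval, and let $\eta>0$. There is $C$ such that, for all large $n$,*
$$N_n(p;I,\eta)\le Cn\sum_{j=1}^n|a_j-a_{j-1}|^2\le Cn^2\omega_p(1/n)^2.$$
*If $p$ is Lipschitz, then $N_n(p;I,\eta)=0$ for all large $n$.*

**Proof.** It suffices to treat $N_n(p;I,2\eta)$ with $\eta<1/2$. Choose a compact interval $I'\subset J_p$ whose interior contains $I$. The functions $h\Theta/\pi$ are Riemann sums, and they converge to $\phi_p$ in $C^1(I')$.

Consider an index $k$ such that $\lambda_k$ or $\lambda_{k-1}$ lies in $I$. By (4), for large $n$ the two intervals
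$$\{E:\eta<\pm(\Theta(E)-k\pi)<2\eta\}$$
lie in $I'$. They have length at least $c\eta h$, and they are disjoint for different $k$. If each contains a point where $|\vartheta-\Theta|\le\eta$, then (16) gives
$$|\Theta(\lambda_k)-k\pi|<2\eta.$$
By Lemma 4.1, this holds for all but $CnV$ of these indices. When it holds for both $k$ and $k+1$,
$$s_k=(1+o(1))\,\frac{\Theta(\lambda_{k+1})-\Theta(\lambda_k)}\pi$$
lies within $2\eta$ of $1$. This proves the first claim.

Now let $p$ be Lipschitz. The numbers $w_j=e^{-i\Theta_j}z_j$ satisfy (7) with $j\theta$ replaced by $\Theta_j$. Moreover $\epsilon_j=O(h)$ is the integral over $[(j-\frac12)h,(j+\frac12)h]$ of
$$f_E=-\tfrac14\,\partial_x\log(4p^2-E^2).$$
If $f_E$ is replaced by a fixed $C^1$ function, summation by parts makes all partial sums of $\epsilon_je^{-2i\Theta_j}$ of size $O(h)$. This uses that the $\theta_j$ have bounded variation and stay in a compact subset of $(0,\pi)$.

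The family $\{f_E:E\in I'\}$ is compact in $L^1$. By approximation, the actual partial sums therefore tend to zero uniformly. Lemma A.1 gives $w_j\to1$ uniformly in $j$ and $E$. Thus $\vartheta-\Theta\to0$ uniformly on $I'$, and the preceding argument has no exceptional indices. •

### 4.2 Flexibility

In the next two theorems, genericity may be understood in either $\mathcal P_\omega$ or $\mathcal Q_\omega$.

**Theorem 4.3.** *Let $\omega$ be a modulus with $\limsup_{t\to0}\omega(t)/\sqrt t=\infty$. A generic $p$ has the following property. For every $\mu\in\mathcal S$ there is a sequence $n_j\to\infty$ such that*
$$\mathcal E_{n_j}\big(p;\{k:xn_j<k\le yn_j\}\big)\longrightarrow\mu\qquad\text{for all }0\le x<y\le\tfrac12.$$
*In particular, the weak limit points of $\frac1{n-1}\sum_{k=1}^{n-1}\delta_{s_k}$ are exactly the probability measures on $[0,\infty)$ with mean at most $1$.*

**Theorem 4.4.** *Let $\omega$ be any modulus, and let $M_n$ be positive integers with*
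$$M_n\to\infty,\qquad M_n=o(n),\qquad\liminf_{n\to\infty}\frac{M_n}{n^2\omega(1/n)^2}=0.$$
*A generic $p$ has the following property. For every $E\in J_p$ and every $\mu\in\mathcal S$, there are $n_j\to\infty$ and blocks $\mathcal K_j$ of $M_{n_j}$ indices such that*
$$\max_{k\in\mathcal K_j}|\lambda_k(W_{n_j}(p))-E|\to0,\qquad\mathcal E_{n_j}(p;\mathcal K_j)\to\mu.$$

**Common part of the proofs.** Fix a pattern $b$, a small $\delta>0$, and a $\delta$-staircase $p_0$ with $P$ plateaus, as in Lemma 3.1. Let $K\ge2P/\delta$ be a multiple of the period of $b$. Put
$$\beta_l=b_1+\dots+b_l,\qquad\Lambda=\{\beta_1,\dots,\beta_K\}+K\mathbb Z.$$
The successive gaps of $\Lambda$ form the sequence $b$.

The set $\mathcal C$ and the windows will be specified below. Apply Proposition 3.3 with $\eta$ so small that $3\eta\max_{\mathcal C}\rho\le\delta\min b$. In the case of $\mathcal Q_\omega$, the strict inequalities in Lemma 3.1 ensure that $p_n\in\mathcal Q_\omega$ for large $n$. Since $\omega$ is concave and nondecreasing, $\min\{1,t/h\}\le\omega(t)/\omega(h)$. Hence (8) gives
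$$\|p_n-p_0\|_\omega\le C\sqrt{\sigma h}/\omega(h). \tag{19}$$
Also, $\phi_{p_n}'\to\rho$ uniformly on $\mathcal C$. Indeed, only the plateaus are changed, and $\mathcal C$ avoids the energies $-2c_\nu$.

Call an energy in $(-2\max p_0,0)$ a *target* if $\phi_0(E)/h\in\Lambda$. Call it *served* if Proposition 3.3 applies to it. By (9), the number of served targets in a window is at least
$$\Big(\frac{\rho_*(E_0)}{\rho(E_0)}-\delta\Big)\frac1h\int_{\text{inner part}}\rho\,dE-K. \tag{20}$$

Assign to each served target an eigenvalue of $W_n(p_n)$ within $\eta h$ of it. For large $n$ this eigenvalue lies in the same window, and the two values of $\phi_0/h$ differ by at most $\delta\min b/3$. The assignment is therefore strictly increasing.

Call $k$ *matched* if $\lambda_k$ and $\lambda_{k+1}$ are assigned to consecutive targets. For large $n$ these targets lie in one window, and $s_k$ is within $\delta$ of the corresponding gap of $\Lambda$. Thus every run of matched indices reproduces a shift of $b$ to within $\delta$. Each unassigned eigenvalue accounts for at most two unmatched indices, and each unserved target for at most one.

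**Proof of Theorem 4.3.** For a pattern $b$ and an integer $m\ge3$, let $\mathcal U(b,m)$ be the set of $p$ for which some $n\ge m$ satisfies
$$\operatorname{dist}(\mathcal E_n(p;\mathcal K),\mu_b)<1/m\quad\text{for all blocks }\mathcal K\subset[1,n/2]\text{ with }|\mathcal K|\ge n/m.$$
For fixed $n$, the gaps depend continuously on $p$. Hence $\mathcal U(b,m)$ is open. We show that it is dense.

In the common construction, use (5) to choose $\mathcal C$ as a finite union of intervals with $\int_{\mathcal C}\rho_*\ge\frac12-\delta$. Use case (A), with small disjoint windows that fill almost all of $\mathcal C$. As their radius and the uncovered measure tend to zero, the sum over the windows of the coefficient of $1/h$ in (20) tends to
$$(1-\delta)\int_{\mathcal C}(\rho_*-\delta\rho)\,dE>\tfrac12-2\delta.$$
We may therefore fix the windows so that at least $(\frac12-3\delta)n$ targets are served for all large $n$.

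There are $n/2+O(1)$ targets and $\lfloor n/2\rfloor$ negative eigenvalues. Hence, for large $n$, at most $10\delta n$ indices $k\le n/2$ are unmatched. Every block in the definition of $\mathcal U(b,m)$ then follows $b$ with error $10m\delta$. By Lemma A.3(ii), $p_n\in\mathcal U(b,m)$ for all large $n$, provided $\delta$ is small in terms of $b$ and $m$.

Here $\sigma$ is fixed. By (19) and the hypothesis on $\omega$, we have $p_n\to p_0$ in norm along a subsequence. Lemma 3.1 now shows that $\mathcal U(b,m)$ is dense.

Let $p$ lie in all of these countably many sets. Given $\mu\in\mathcal S$, Lemma A.3(i) provides patterns $b^{(j)}$ with $\mu_{b^{(j)}}\to\mu$. Membership in $\mathcal U(b^{(j)},j)$ provides the required $n_j$.

For the last assertion, take $\mu$ to be a product measure and use $s_{n-k}=s_k$. No other limit is possible, by Section 2.3. •

**Proof of Theorem 4.4.** Fix a pattern $b$, a positive integer $m$ and a rational $E_0\ne0$. Let $\mathcal U(b,m,E_0)$ be the open set of $p$ for which, for some $n\ge m$, there is a block $\mathcal K$ of $M_n$ indices with
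$$\max_{k\in\mathcal K}|\lambda_k-E_0|<1/m,\qquad\operatorname{dist}(\mathcal E_n(p;\mathcal K),\mu_b)<1/m.$$
We claim that its closure contains the open set $\mathcal O(E_0)=\{p:E_0\in J_p\}$. We shall produce blocks that follow $b$ with small error. By reflecting the spectrum and reversing the pattern, we may assume that $E_0<0$.

Let $p\in\mathcal O(E_0)$. By (3), every $\delta$-staircase $p_0$ in a fixed small neighbourhood of $p$ satisfies $\rho_*(E_0)/\rho(E_0)\ge1-O(\delta)$. Here and below, the constant in $O(\delta)$ depends only on $p$ and $E_0$. Let $\mathcal C\subset J_{p_0}$ be a small interval around $E_0$, and use case (B) with
$$\sigma=hM_n/\rho(E_0).$$
The window contains $(2+o(1))M_n$ targets. By (20), at least $(2-O(\delta))M_n$ of them are served.

We also need an upper bound for the number of eigenvalues, and (4) is too coarse for this. By (8), the weights of $W_n(p_n)$ satisfy $V\le C\sigma$. Apply Lemma 4.1 with a large constant in place of $\eta$, so that the exceptional set has measure less than $\delta\sigma/2$. We obtain points $E_\pm$ with
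$$(1-\delta/2)\sigma\le\pm(E_\pm-E_0)\le\sigma,\qquad|\vartheta(E_\pm)-\Theta(E_\pm)|=O(1).$$
For large $n$, all assigned eigenvalues lie between $E_-$ and $E_+$. Since $h\Theta'/\pi\to\rho$ uniformly on $\mathcal C$, formula (16) shows that at most $(2+o(1))M_n$ eigenvalues lie there.

Consequently, the block of $M_n$ indices that starts at the first assigned eigenvalue follows $b$ with error $O(\delta)$. For small $\delta$, Lemma A.3(ii) gives $p_n\in\mathcal U(b,m,E_0)$ for all large $n$. By (19),
$$\|p_n-p_0\|_\omega\le C\,\frac{\sqrt{M_n}}{n\,\omega(1/n)},$$
which tends to zero along a subsequence. With Lemma 3.1, this proves the claim.

Thus each of the countably many sets $\mathcal O(E_0)\setminus\mathcal U(b,m,E_0)$ is nowhere dense. For $p$ outside their union, approximate $E$ by nonzero rationals in $J_p$ and $\mu$ by measures $\mu_b$, and let $m\to\infty$. •

## 5 Spectral gaps and the monotone rearrangement

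We can now say how far (1) extends for grid paths.

**Corollary 5.1.** *Let $\omega$ be a modulus.*

*(i) We have $N_n(p;I,\eta)=o(n)$ for all $p\in\mathcal P_\omega$, all compact intervals $I\subset J_p$ and all $\eta>0$ if and only if $\omega(t)=O(\sqrt t)$ as $t\to0$.*

*(ii) Suppose that $\omega(t)=O(\sqrt t)$. Then $N_n(p;I,\eta)=o(n^2\omega(1/n)^2)$ for all $p\in\mathcal P_\omega$. Conversely, for any positive sequence $M_n=o(n^2\omega(1/n)^2)$, a generic $p$ satisfies*
$$\limsup_{n\to\infty}N_n(p;I,\eta)/M_n=\infty$$
*for all compact intervals $I\subset J_p$ of positive length and all $\eta<1$.*

*(iii) For a generic $p\in\mathcal Q_\omega$, every $x_0\in\phi_p(J_p)$ and every $s\ge0$, there are $n_j\to\infty$ and $k_j$ with*
$$k_j/n_j\to x_0,\qquad n_j(\lambda_{k_j+1}-\lambda_{k_j})\to s\,\tilde g'(x_0).$$
*Thus (1) fails at every point of an interval, although $\tilde g$ is Lipschitz and all eigenvalues are simple and lie in its range.*

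**Proof.** The upper bounds follow from Theorem 4.2 and $\omega_p=o(\omega)$. Let $\mu$ be the point mass at the zero sequence. Theorem 4.3 with this $\mu$ gives the converse in (i). For the converse in (ii), apply Theorem 4.4 with the same $\mu$ and the block lengths $\lceil\sqrt{M_n+1}\;n\,\omega(1/n)\rceil$.

For (iii), note that $n\,\omega(1/n)\to\infty$, so Theorem 4.4 applies to a slowly growing $M_n$. Take for $\mu$ the law of independent exponential variables with mean one. Its marginal has full support, so the blocks contain indices $k_j$ with $s_{k_j}\to s$. •

**Remark 1.** For $\omega(t)=t^\alpha$ with $1/2\le\alpha<1$, part (ii) shows that the order $n^{2-2\alpha}$ in Theorem 4.2 cannot be lowered. For every $\alpha<1/2$, Theorem 4.3 applies.

**Remark 2.** The failure of (1) cannot be detected from $\tilde g$. The nondecreasing rearrangement $p^*$ of a continuous weight $p$ is continuous and has the same $\tilde g$. Its samples satisfy
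$$\sum_j|a_j-a_{j-1}|^2\le\omega_{p^*}(h)\max p\to0.$$
Hence $N_n(p^*;I,\eta)=o(n)$, even when $p$ is one of the weights of Theorem 4.3.

## 6 Conclusions, open problems, and future work

For grid paths, the eigenvalue distribution of [1] needs no quantitative continuity of the weight, but its refinement to gaps does. On compact subsets of the core, Lipschitz continuity gives the spacing formula for all gaps. A modulus of continuity $o(\sqrt t)$ gives it for all but $o(n)$ gaps, with a sharp count of the exceptions. In any little Hölder class whose modulus is not $O(\sqrt t)$, a generic weight realizes every gap law that the eigenvalue distribution permits.

Our limit laws are attained along subsequences. We do not know which of them can be attained along the full sequence $n\to\infty$, or at what regularity. We have also not treated graph-Laplacians, general diamond graphs, or $d\ge2$, where the exact reduction of Lemma 3.2 is not available.

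## A Appendix

**Lemma A.1.** *Let $M_j,M_j'$, $1\le j\le N$, be real-linear maps of $\mathbb C$ such that*
$$\sum_j(\|M_j\|+\|M_j'\|)\le D,\qquad\max_k\Big\|\sum_{j\le k}(M_j-M_j')\Big\|\le\varepsilon.$$
*Then the ordered products $\prod_j(I+M_j)$ and $\prod_j(I+M_j')$ differ by at most $(1+D)e^D\varepsilon$.*

**Proof.** The difference is $\sum_jU_j(M_j-M_j')U_j'$, where $U_j=\prod_{k>j}(I+M_k)$ and $U_j'=\prod_{k<j}(I+M_k')$. The maps $X\mapsto U_jXU_j'$ have norm at most $e^D$, and their total variation in $j$ is at most $De^D$. Sum by parts. •

The next lemma is the classical amplification formula of [15, 20].

**Lemma A.2.** *Let $\kappa>0$. The propagator $\mathcal T_B$ of $U'=\sqrt\kappa\,e^{it^2/2}\bar U$ from $-B$ to $B$ has determinant $1$ and is bounded in $B$. For large $B$, its smaller singular value is at most $e^{-\pi\kappa}$.*

**Proof.** Consider the complex system
$$U'=\sqrt\kappa\,e^{it^2/2}\tilde U,\qquad\tilde U'=\sqrt\kappa\,e^{-it^2/2}U.$$
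Its propagator from $-B$ to $B$ is $\begin{pmatrix}a&b\\\bar b&\bar a\end{pmatrix}$ with $|a|^2-|b|^2=1$. Thus $\mathcal T_Bz=az+b\bar z$ has singular values $|a|\pm|b|$. It suffices to prove that $|a|\to e^{\pi\kappa}$.

The system is equivalent to $U''-itU'-\kappa U=0$. One solution is
$$U=e^{z^2/4}D_{i\kappa}(z),\qquad z=e^{i\pi/4}t,$$
where $D$ is the parabolic cylinder function. The standard expansions and recurrence [19, §§16.5, 16.52, 16.61] give $U=z^{i\kappa}+O(|z|^{-1})$ on the rays $\arg z=\pi/4$ and $\arg z=-3\pi/4$. On the first ray they also give
$$dU/dz=i\kappa\,e^{z^2/4}D_{i\kappa-1}(z)=O(|z|^{-1}).$$
Hence $|U(B)|\to e^{-\pi\kappa/4}$, $|U(-B)|\to e^{3\pi\kappa/4}$ and $\tilde U(B)\to0$. Since $U(-B)=\bar aU(B)-b\tilde U(B)$ and $|b|\le|a|$, the claim follows. •

Part (i) of the last lemma is the usual approximation by periodic measures [14], with the mean adjusted.

**Lemma A.3.** *(i) The measures $\mu_b$ are dense in $\mathcal S$.*

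*(ii) For a fixed pattern $b$, the empirical laws of blocks that follow $b$ with error $\varepsilon$ tend uniformly to $\mu_b$ as $\varepsilon\to0$.*

**Proof.** Weak convergence can be tested on bounded Lipschitz functions of the first $r$ coordinates, for each $r$.

(i) Let $\mu\in\mathcal S$ and take $L$ much larger than $r$. By the law of large numbers, the $L$-dimensional marginal of $\mu$ is approximated, weakly and in mean, by uniform measures on finite lists of vectors. Shrink and perturb the vectors slightly, so that all entries are positive rationals with overall mean less than $1$.

Concatenate the list, repeat the resulting word many times, and append one positive rational entry that makes the mean exactly $1$. This defines a pattern. Only a proportion $O(r/L)$ of its words of length $r$ cross a junction. By stationarity, the distribution of the others approximates the $r$-dimensional marginal of $\mu$.

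(ii) On a run of length $M$, the sum of a test function differs from $M$ times its $\mu_b$-integral by $O(1+\varepsilon M)$. There are at most $2\varepsilon|\mathcal K|$ runs and at most $\varepsilon|\mathcal K|$ deleted indices. The total error is therefore $O(\varepsilon|\mathcal K|)$. •
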